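# Backtracking vs. Two-Sided Linesearch in the Semismooth Newton Method: Attracting Cycles for Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The semismooth Newton method for the Fischer–Burmeister reformulation is usually globalized by Armijo backtracking. We show that its iterates may fail to converge on a monotone linear complementarity problem, from an open set of starting points. For every backtracking factor and every $m\ge3$, there is a nonnegative least-squares problem on which the iterates are attracted to a cycle of $6(m+1)$ distinct solutions. The full step is rejected in $m$ out of every $m+1$ iterations, and the residual tends to zero with R-order only $2^{1/(m+1)}$. The proof establishes existence of such problems, in a dimension depending on the parameters. The stepsize rule is responsible for this behavior. With Goldstein's two-sided test, the same directions give R-quadratic convergence to a single solution for every feasible linear complementarity problem with a sufficient matrix, from every starting point with a componentwise negative residual. This includes the cycling starting points.

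**Keywords:** linear complementarity problem, Fischer–Burmeister function, singular solution, semismooth Newton method, linesearch, attracting cycle, sufficient matrix

## 1. INTRODUCTION

This paper deals with the complementarity problem

$$u\ge0,\quad F(u)\ge0,\quad \langle u,F(u)\rangle=0, \tag{1.1}$$

where $F(u)=Mu+q$, $M\in\mathbb R^{p\times p}$, $q\in\mathbb R^p$. Inner products and norms are Euclidean. The problem is *feasible* if its inequalities are consistent, and *monotone* if $M$ is positive semidefinite. More generally, $M$ is *column sufficient* if the products $h_i(Mh)_i$ can all be nonpositive only when they all vanish. It is *sufficient* if both $M$ and $M^\top$ are column sufficient [3].

The Fischer–Burmeister function $\psi(a,b)=a+b-\sqrt{a^2+b^2}$ [7], applied componentwise, turns (1.1) into the equation

$$\Phi(u)=\psi(u,F(u))=0. \tag{1.2}$$

A solution is *singular* if the generalized Jacobian of $\Phi$ at it contains a singular matrix. Nonisolated solutions are always singular.

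Izmailov, Uskov and Yan [15] ran the semismooth Newton method for (1.2), with plain backtracking, on linear and nonlinear problems with degenerate solutions. It was usually faster than the Newton method for a smooth reformulation. Unlike the latter, however, it sometimes still shortened its step at the last iteration. One would hope that this effect is transient, at least for monotone linear problems: from a typical starting point, the full step should eventually be accepted, and the iterates should converge with order two.

We show that all three expectations can fail together, on an open set of starting points. We also show that they all become true, without regularity assumptions on the solutions, when the linesearch is made two-sided and $\Phi$ is negative at the starting point.

Section 2 states the two algorithms and discusses earlier work. Section 3 contains the main result, Theorem 3.1, on attracting cycles of the backtracking algorithm. Section 4 proves the convergence theorem for the two-sided rule.

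## 2. SEMISMOOTH NEWTON METHOD AND TWO STEPSIZE RULES

For $u\in\mathbb R^p$, set $(\alpha_i,\beta_i)=\psi'(u_i,F_i(u))$, with the convention $\psi'(0,0)=(1-1/\sqrt2)(1,1)$. The Newton direction $v$ solves

$$\Phi(u)+\bigl(\operatorname{diag}\alpha+(\operatorname{diag}\beta)M\bigr)v=0. \tag{2.1}$$

Since $\psi$ is positively homogeneous, (2.1) says that the *Newton point* $\hat u=u+v$ satisfies

$$\alpha_i\hat u_i+\beta_iF_i(\hat u)=0,\quad i=1,\ldots,p. \tag{2.2}$$

The first algorithm is [15, Algorithm 3.1], with the above choice of the matrix at points of nondifferentiability.

**Algorithm 2.1:**
Fix $\sigma,\theta\in(0,1)$ and $u^0$. For $k=0,1,\ldots$, do the following.

1. Terminate if $\Phi(u^k)=0$.
2. Find $v^k$ from (2.1) with $u=u^k$.
3. Let $\tau_k$ be the largest $\tau\in\{1,\theta,\theta^2,\ldots\}$ such that
$$\|\Phi(u^k+\tau v^k)\|\le(1-\sigma\tau)\|\Phi(u^k)\|. \tag{2.3}$$
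4. Put $u^{k+1}=u^k+\tau_kv^k$.

The second algorithm uses the two-sided test of Goldstein [11].

**Algorithm 2.2:**
Fix $0<\sigma<\sigma'<1$, and proceed as in Algorithm 2.1 with the following Step 3. If (2.3) holds for $\tau=1$, put $\tau_k=1$. Otherwise, let $\tau_k$ be any $\tau\in(0,1)$ satisfying both (2.3) and

$$\|\Phi(u^k+\tau v^k)\|\ge(1-\sigma'\tau)\|\Phi(u^k)\|. \tag{2.4}$$

Linesearch methods for (1.2) were analyzed in [5, 8, 16], where fast convergence is derived from regularity conditions at a solution. Theorem 3.1 of [15] adds a gradient safeguard to Algorithm 2.1 and describes the accumulation points, but not the behavior of the whole sequence. Superlinear convergence for degenerate monotone problems has been obtained by changing the step, through smoothing [14], proximal regularization [4, 17], interior-point techniques [20], or identification of extreme points [6].

For equations with a sufficiently smooth derivative, backtracking is known to accept the full step eventually when the method starts in a suitable domain near a 2-regular critical solution [9, 10]. The result of [9] covers smooth reformulations of (1.1).

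On the negative side, the undamped Newton method for the minimum function can cycle on P-matrix problems [1], and Newton iterates with a linesearch can approach nonstationary points of specially constructed nonlinear functions [18]. In the examples below, the data are affine and monotone, the linesearch is in force, and the cycle is attracting.

## 3. BACKTRACKING AND ATTRACTING CYCLES

Fix $\theta\in(0,1)$ and an integer $m\ge3$, and put $\kappa=1-\theta$. Products, quotients and powers of vectors are componentwise, and $\mathbf 1$ is the vector of ones.

Let $W\subset\mathbb R^p$ be a linear subspace and $L$ a translate of $W^\perp$. Let $M$ be the orthogonal projector onto $W$, and choose $q$ so that $F$ vanishes on $L$. Then (1.1) is the optimality system for minimizing $\frac12\operatorname{dist}(u,L)^2$ over $u\ge0$. Every nonnegative point of $L$ is a solution.

Write $u=x-\varepsilon t$, where $x\in L$, $t\in W$, $\|t\|=1$, so that $F(u)=-\varepsilon t$. Suppose that $x>0$, $t>0$, and $\varepsilon>0$ is small. Then

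$$\Phi(u)=-\varepsilon t+O(\varepsilon^2). \tag{3.1}$$

Write also $\hat u=\hat x-\varepsilon^2f/2$ with $\hat x\in L$, $f\in W$. With $\rho=\sqrt{u^2+\varepsilon^2t^2}$, equation (2.2) becomes

$$f=\frac{2t^2}{(\rho+u)(\rho+\varepsilon t)}\Bigl(\hat x-\frac{\varepsilon^2}{2}f\Bigr).$$

For $\varepsilon=0$ this reads $\hat x=(x/t)^2f$. The latter system has a unique solution in $L\times W$, because a positive diagonal matrix maps no nonzero element of $W$ into $W^\perp$. Thus $\hat x$ and $f$ are analytic in $(x,t,\varepsilon)$ near $\varepsilon=0$.

With $g=\kappa t+\theta\varepsilon f/2$, the steps of sizes $\theta$ and $1$ are the mappings

$$(x,t,\varepsilon)\mapsto\Bigl(\kappa x+\theta\hat x,\ \frac{g}{\|g\|},\ \varepsilon\|g\|\Bigr),\qquad
(x,t,\varepsilon)\mapsto\Bigl(\hat x,\ \frac f{\|f\|},\ \frac{\varepsilon^2}2\|f\|\Bigr). \tag{3.2}$$

Both are analytic at $\varepsilon=0$ as long as $f\neq0$.

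A *stage* consists of $m$ steps of size $\theta$ followed by one full step. For $\varepsilon=0$, a stage is described in terms of the ratio $s=x/t$, taken up to a positive factor. Given $s_0>0$, determine successively $x_j\in L$ and $y_j\in W$ from

$$x_0=s_0y_0,\qquad x_j=\kappa x_{j-1}+s_{j-1}^2y_j,\qquad s_j=x_j/y_0,\quad j=1,\ldots,m. \tag{3.3}$$

The next stage starts from $T(s_0)=s_m^2$. Here $x_0,\ldots,x_m$ are the iterates, $t=y_0/\|y_0\|$, and the Newton point at $x_{j-1}$ is $s_{j-1}^2y_j/\theta$. The mapping $T$ is homogeneous of degree two, and it is analytic wherever all $x_j$ are positive.

We seek a fixed point of $T^6$ that is attracting modulo scaling. As in [13], the idea is to prescribe a cycle and reduce its existence to a convex feasibility question. The cycle will then be stabilized by additional coordinates, which act as a feedback controller.

A *profile* is a collection $(t_n,s^n)$, indexed by $n$ modulo 6, where $t_n$ is a positive number, $s^n=(s^n_0,\ldots,s^n_m)>0$, and $s_0^{n+1}=(s_m^n)^2$. It represents a periodic history of one coordinate in (3.3), through

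$$x_j^n=t_ns_j^n,\qquad y_j^n=t_n\varphi_j(s^n),\qquad \varphi_0=1,\quad \varphi_j(s)=\frac{s_j-\kappa s_{j-1}}{s_{j-1}^2}\ \ (j\ge1).$$

The free parameters of a profile are the $t_n$ and the $s_j^n$ with $j\ge1$. Regard $x_j^n$ and $y_j^n$ as functions of the profile. Let $\mathcal Y$ be the span of all $y_j^n$, and let $\mathcal X$ consist of the linear combinations of the $x_j^n$ whose coefficients sum to zero.

**Lemma 3.1:**
*If $\ell_j^n\in\mathcal X$, and $\sum_{n,j}y_j^n\ell_j^n$ is nonnegative on all profiles, then every $\ell_j^n$ is zero.*

*Proof*
Write $\ell_j^n=\sum_lt_l\ell_j^{nl}(s^l)$, where the $\ell_j^{nl}$ are linear forms satisfying

$$\sum_l\ell_j^{nl}(\mathbf 1)=0. \tag{3.4}$$

The function in question equals $\sum_{n,l}t_nt_lQ^{nl}$, where $Q^{nl}=\sum_j\varphi_j(s^n)\ell_j^{nl}(s^l)$. Letting all but one or two of the $t_n$ tend to zero gives

$$Q^{nn}\ge0,\qquad Q^{nl}+Q^{ln}\ge-2\sqrt{Q^{nn}Q^{ll}}. \tag{3.5}$$

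We have $Q^{nn}=\ell_0^{nn}+G^n$, where $G^n=\sum_{j\ge1}\varphi_j\ell_j^{nn}$ is homogeneous of degree zero. By scaling, both $\ell_0^{nn}$ and $G^n$ are nonnegative on positive vectors. Note that a linear form which is nonnegative in this sense, and vanishes at $\mathbf 1$, is zero.

Let $l\ne n,n-1$. Any $s^n,s^l>0$ with $s_0^l=(s_m^n)^2$ occur together in a profile. Take

$$s^n=\lambda a,\qquad s^l=\lambda^2b,\qquad a_m=b_0=1. \tag{3.6}$$

As $\lambda\to\infty$, (3.5) gives $\lambda^2\ell_0^{nl}(b)\ge-O(\lambda^{3/2})$. Hence $\ell_0^{nl}$ is nonnegative. As $\lambda\to0$, it gives $\sum_{j\ge1}\varphi_j(b)\ell_j^{ln}(a)\ge0$. The vectors $(\varphi_1(b),\ldots,\varphi_m(b))$ fill a neighborhood of zero, so $\ell_j^{ln}=0$ for $j\ge1$. For such $j$, only the forms $\ell_j^{nn}$ and $\ell_j^{n,n+1}$ can therefore be nonzero.

From now on, let $l=n+1$. For $j\ge1$, take $s^l=\lambda^2b$ and $s^n=(1,\ldots,1,\lambda,\ldots,\lambda)$, with the first $\lambda$ in position $j$. As $\lambda\to\infty$, we have $Q^{nl}=\lambda^3\ell_j^{nl}(b)+O(\lambda^2)$, while $Q^{ln}$, $Q^{nn}$, $Q^{ll}$ are $O(\lambda^2)$. Thus $\ell_j^{nl}$ is nonnegative. By (3.4),

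$$0\le G^n(\mathbf 1)=-\theta\sum_{j\ge1}\ell_j^{nl}(\mathbf 1).$$

It follows that $\ell_j^{nl}=0$ and $\ell_j^{nn}(\mathbf 1)=0$ for $j\ge1$, and that $G^n(\mathbf 1)=0$.

Now use (3.6) with $a=b=\mathbf 1$ and $\lambda\to0$. We obtain $\lambda\ell_0^{ln}(\mathbf 1)\ge-O(\lambda^{3/2})$. All terms of (3.4) with $j=0$ are thus nonnegative, and hence zero. So all forms with $j=0$ vanish, except possibly the $\ell_0^{n+1,n}$. Taking $b=\mathbf 1$ and an arbitrary $a$, we now have $Q^{ll}=Q^{nl}=0$. By (3.5), $\ell_0^{ln}$ is nonnegative, so it vanishes as well.

It remains to treat $G^n$. Put $r_j=s_j-\kappa s_{j-1}$ and $\ell_j^{nn}=c_{j0}s_0+\sum_{i\ge1}c_{ji}r_i$, and fix $s_0=1$. The function

$$G^n=\sum_{j\ge1}r_j\ell_j^{nn}/s_{j-1}^2$$

has an interior minimum at $r=0$. Therefore $c_{j0}=0$, and $\ell_j^{nn}(\mathbf 1)=0$ means that the matrix $(c_{ji})_{j,i\ge1}$ has zero row sums. If $i<j$ and only $r_i,r_j$ are nonzero, then

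$$G^n=\frac{r_i(c_{ii}r_i+c_{ij}r_j)}{s_{i-1}^2}+\frac{r_j(c_{ji}r_i+c_{jj}r_j)}{s_{j-1}^2}.$$

Let $s_i\to0$ with $r_j=\pm\kappa s_{j-1}/2$. Then $s_{j-1}\to0$, $r_i\to-\kappa s_{i-1}$, and $G^n=\pm\kappa c_{ji}r_i/(2s_{j-1})+O(1)$. Hence $c_{ji}=0$, and the matrix is upper triangular. The same formula then shows that $c_{jj}=0$ implies $c_{ij}=0$ for $i<j$. Since the row sums vanish, columns $m,m-1,\ldots,1$ vanish in turn. □

The *moment* of a profile $\pi$ is the bilinear form $(x,y)\mapsto x(\pi)y(\pi)$ on $\mathcal X\times\mathcal Y$. By Lemma 3.1, the moments lie in no closed half-space through the origin. The convex cone they generate is therefore the whole space of bilinear forms. Multiplying all $t_n$ by $\lambda$ multiplies the moment by $\lambda^2$. Consequently, any finite family of profiles can be enlarged to one whose moments sum to zero.

Let $\pi^*$ be the profile with $t_n=1$ and $s_j^n=(2/\kappa)^{2m-j}$. It has $y_j^n<0$ for all $j\ge1$. Fix a finite family of profiles, indexed by a set $I$, that contains $\pi^*$ and has the following properties:

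- (P1) No nonzero Laurent polynomial in the free parameters, with exponents between $-10$ and $10$, vanishes on the whole family.
- (P2) The moments of the family sum to zero.

Including a large enough grid ensures (P1), and an enlargement then gives (P2). Let $X,Y\subset\mathbb R^I$ be the restrictions of $\mathcal X,\mathcal Y$ to the family. By (P2), $X\perp Y$. By (P1), the restriction mappings are injective. By (P1) and Lemma 3.1, the moments of the family span the space of bilinear forms.

Next, linearize (3.3) along a profile. Denote the variations of $x_j,y_j,s_j$ by $\xi_j,\eta_j,\zeta_j$. Omitting the stage index $n$, and putting $\mu_j=2s_j/s_{j-1}-\kappa$, we get

$$\xi_j=t\zeta_j+s_j\eta_0\quad(j\ge0),\qquad
\zeta_j=\mu_j\zeta_{j-1}+\frac{s_{j-1}^2}{t}(\eta_j-\varphi_j\eta_0)\quad(j\ge1). \tag{3.7}$$

The next stage starts from $\zeta_0^{n+1}=2s_m\zeta_m$. Homogeneity provides the *scaling solutions*

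$$\zeta_j=\lambda s_j,\qquad \xi_j=0,\qquad \eta_0=-\lambda y_0,\qquad \eta_j=-2\lambda y_j\quad(j\ge1),$$

where $\lambda$ doubles from one stage to the next. The following lemma says that, modulo these solutions, the system can be observed and controlled within one stage.

**Lemma 3.2:**
*Consider (3.7) componentwise in $\mathbb R^I$, in any stage $n$.*

*(a) If $\xi_0,\xi_1\in X$ and $\eta_0,\eta_1\in Y$, then $\zeta_0$ is a multiple of $s_0$.*

*(b) For every $\zeta_0$, there is a solution such that $\xi_j\perp Y$ and $\eta_j\perp X$ for all $j$, and $\zeta_m$ is a multiple of $s_m$.*

*Proof*
By (P1), the identities below involving elements of $X$ and $Y$ extend to all profiles. They are linear in the variables $t_l$, so they hold separately for the coefficients of each $t_l$, which we call the *$l$-parts*. The $l$-part of an element of $\mathcal X$ is a linear form $\ell(s^l)$. That of an element of $\mathcal Y$ is a linear combination $\chi(s^l)$ of the $\varphi_j(s^l)$. We use the following observation:

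$$l\ne n,\quad \omega\in\{s_0^n,(s_0^n)^2,s_m^n\},\quad \ell(s^l)\equiv\omega\chi(s^l)\quad\Longrightarrow\quad \ell=\chi=0. \tag{3.8}$$

This is clear if $\omega$ is independent of $s^l$. Otherwise $\omega$ equals $(s_m^l)^2$, $(s_m^l)^4$ or $(s_0^l)^{1/2}$. Letting $s_{j-1}^l\to0$ shows that $\chi$ involves no $\varphi_j$ with $j\ge1$. Thus $\chi$ is constant, and it is zero because $\omega$ is not linear.

(a) Eliminating $\zeta_0,\zeta_1$ from (3.7) gives

$$s_0^2\eta_1=2(s_1-\kappa s_0)\eta_0+\xi_1-(2s_1/s_0-\kappa)\xi_0. \tag{3.9}$$

For $l\neq n$, the $l$-parts of $\xi_j,\eta_j$ do not depend on $s_1$. Comparing the coefficients of $s_1$ and using (3.8), we see that the $l$-parts of $\xi_0$ and $\eta_0$ vanish. Hence $\xi_0=t\ell(s)$ with $\ell(\mathbf 1)=0$, and $\eta_0=t\chi(s)$.

In the $n$-part of (3.9), the terms of degree zero in $s$ show that $\chi$ is constant. As $s_0\to0$, all terms other than $2s_1\ell/s_0$ stay bounded. So $\ell$ is a multiple of $s_0$, and $\ell(\mathbf 1)=0$ gives $\ell=0$. By (3.7), $\zeta_0=-\chi s_0$.

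(b) After subtracting a scaling solution, we may assume that $\langle t^2,\zeta_0\rangle=0$. We seek a solution with $\zeta_m=0$. The orthogonality conditions form a linear system for $\eta_0,\zeta_1,\ldots,\zeta_{m-1}$. It is solvable provided that every expression

$$\Lambda=\sum_{j=0}^m\bigl(\langle a_j,\eta_j\rangle+\langle b_j,\xi_j\rangle\bigr),\qquad a_j\in X,\quad b_j\in Y,$$

which is independent of these unknowns equals zero. Independence means that

$$\sum_{j=0}^m(\varphi_ja_j+s_jb_j)=0,\qquad
b_j+\frac{a_j}{s_{j-1}^2}=\frac{\mu_{j+1}a_{j+1}}{s_j^2},\quad j=1,\ldots,m-1. \tag{3.10}$$

As $s_j\to0$, the left-hand side of the second identity is $O(s_j^{-2})$, whereas $\mu_{j+1}\to\infty$. So $a_{j+1}$ vanishes for $s_j=0$. It is then a multiple of $x_j^n$, and being in $\mathcal X$, it is zero. Thus

$$a_2=\cdots=a_m=0,\qquad b_2=\cdots=b_{m-1}=0,\qquad a_1=-s_0^2b_1.$$

By (3.8), $a_1$ and $b_1$ have only $n$-parts. The function $s_0^2\chi(s)$ is linear only when $\chi$ is a multiple of $\varphi_1$, and $s_0^2\varphi_1$ equals $\theta\ne0$ at $\mathbf 1$. Hence $a_1=b_1=0$.

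The first identity in (3.10) now reads $a_0+s_0b_0+s_mb_m=0$. For $l\neq n$, one of $s_0,s_m$ can be varied while the other and $s^l$ stay fixed. The $l$-part of the corresponding $b_j$ therefore vanishes, and (3.8) removes the other two $l$-parts. For the $n$-parts, letting $s_{j-1}\to0$ shows that $b_0,b_m$ involve no $\varphi_j$ with $j\ge1$. Since $a_0\in\mathcal X$, we conclude that $b_0=-b_m=ct$ and $a_0=ct(s_m-s_0)$ for some number $c$. Then $\Lambda=c\langle t^2,\zeta_0-\zeta_m\rangle=0$. □

Call a periodic linear recurrence *almost stable* if its period mapping has at most one eigenvalue of modulus at least 1, counting multiplicity. Equivalently, its solutions tending to zero form a subspace of codimension at most one. This property persists under small perturbations of the coefficients.

**Proposition 3.1:**
*There exist $p$, $W$, $L$ and a fixed point of $T^6$ with the following properties. The $6(m+1)$ vectors $x_j^n$ are positive and distinct, every $y_j^n$ with $j\ge1$ has a negative component, and the linearization of $T$ along this orbit is almost stable.*

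*Proof*
*Step 1: additional coordinates.* Collect the variations of one coordinate over stage $n$ into vectors $\xi^n,\eta^n\in\mathbb R^{m+1}$. Then (3.7) takes the form

$$\zeta_0^{n+1}=A(s^n)\zeta_0^n+t_n^{-1}B(s^n)\eta^n,\qquad \xi^n=t_nC(s^n)\zeta_0^n+D(s^n)\eta^n.$$

Here $D(s)$ is lower triangular with positive diagonal, and

$$A=2s_m\mu_1\cdots\mu_m,\qquad C=(1,\mu_1,\mu_1\mu_2,\ldots,\mu_1\cdots\mu_m)^\top,$$

$$B=2s_m\Bigl(-\sum_{j\ge1}b_j\varphi_j,\ b_1,\ldots,b_m\Bigr),\qquad b_j=s_{j-1}^2\mu_{j+1}\cdots\mu_m.$$

If $A$ vanishes in some stage of the profile, then $\xi^n=\sum_{l=n-6}^nK^{nl}\eta^l$ for $n\ge6$, where

$$K^{nn}=D(s^n),\qquad K^{nl}=\frac{t_n}{t_l}\,C(s^n)A(s^{n-1})\cdots A(s^{l+1})B(s^l)\quad(l<n). \tag{3.11}$$

Let $Z=(X+Y)^\perp\subset\mathbb R^I$, and let $P$ be the orthogonal projector onto $Z$. Take a further finite family $I'$ of profiles, each with $A=0$ in some stage, and vectors $w_i\in Z\times Z$, $i\in I'$. Define

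$$W_0=\Bigl\{\bigl(\eta,(\langle w_i,(P\eta,c)\rangle)_{i\in I'}\bigr)\ :\ \eta\in X^\perp,\ c\in Z\Bigr\}\subset\mathbb R^I\times\mathbb R^{I'}.$$

Then $Y\times\{0\}\subset W_0\subset(X\times\{0\})^\perp$.

Consider (3.7) on $I\cup I'$, with the variations of $y_j$ in $W_0$ and those of $x_j$ in $W_0^\perp$. This is a periodic linear recurrence, although it is not yet the linearization along an orbit. Keep the letters $\xi,\eta,\zeta$ for the components in $I$. Eliminating the components in $I'$, we obtain (3.7) on $I$ together with $\eta_j^n\in X^\perp$ and

$$(\xi^n,0)+\sum_{l=n-6}^n\mathbf K^{nl}(P\eta^l,c^l)\in(X\times\{0\})^{m+1},\qquad
\mathbf K^{nl}=\sum_{i\in I'}K_i^{nl}\otimes w_iw_i^\top. \tag{3.12}$$

We always include in $I'$ copies of $\pi^*$, with $w_i$ running over an orthonormal basis of $\{0\}\times Z$. All $\mu_j$ vanish for $\pi^*$. These copies therefore contribute $Dc^n+Hc^{n-1}$ to the second component of (3.12), where $D$ and $H=CB$ are evaluated at $\pi^*$.

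At each step, the new unknown $(\eta_j^n,c_j^n)\in X^\perp\times Z$ is then found from a positive definite system. So (3.12) defines a periodic recurrence whose state consists of $\zeta_0^n$ and the preceding six values of $(\eta^l,c^l)$. Its dimension does not depend on $I'$, and its coefficients depend continuously on the kernel $\mathbf K$. The eliminated states are linear combinations of the preceding six inputs. Hence, if (3.12) is almost stable, so is the recurrence on $I\cup I'$.

*Step 2: attainable kernels.* Fix $l$ and any $s^l,s^{l+2}>0$. Since $m\ge3$, these vectors can be completed to a profile with $A(s^{l+3})=0$ and with either sign of $A(s^{l+1})$. Indeed, the ratios $s_j/s_{j-1}$ in an intermediate stage are constrained at most through their product, and $\mu_j$ has the sign of $s_j/s_{j-1}-\kappa/2$.

Put $t_l=1/R$, $t_{l+2}=R$, and $t_n=1$ otherwise, and attach the vector $w/R$ to this profile. By (3.11), as $R\to\infty$, its contribution to $\mathbf K$ tends to zero in all blocks except $(l+2,l)$ and its periodic repetitions. In that block it tends to

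$$A(s^{l+1})\,C(s^{l+2})B(s^l)\otimes ww^\top.$$

The components of $C$ are linearly independent functions. So are those of $B$. For $b_m,\ldots,b_1$, this follows by setting $\mu_m,\ldots,\mu_2$ to zero one at a time, and the remaining component is nonzero with a different degree of homogeneity. The products $C(s^{l+2})B(s^l)$ thus span all square matrices of order $m+1$.

It follows that, with arbitrarily small error in the whole kernel, we can add to a block $\mathbf K^{l+2,l}$ any $(m+1)\times(m+1)$ array of symmetric operators on $Z\times Z$. In particular, for a linear mapping $\Gamma=(\Gamma_{jj'})$ of $Z^{m+1}$, the array with entries

$$\begin{pmatrix}0&\Gamma_{jj'}\\ \Gamma_{jj'}^\top&0\end{pmatrix}$$

adds $\Gamma c^l$ to the first component of (3.12), at the price of a side term in the second. The roles of the two components can be exchanged.

*Step 3: a stabilizing kernel.* By Step 2, for any $\Gamma$ the following system is a limit of systems (3.12). Congruences are modulo 6, and $S_1,S_2$ denote the linear side terms:

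$$X^{m+1}\ni\xi^n+\begin{cases}S_1c^{n-2},&n\equiv2,\\ \Gamma c^{n-2},&n\equiv4,\\0,&\text{otherwise},\end{cases}
\qquad
Dc^n+Hc^{n-1}=\begin{cases}DP\eta^{n-2},&n\equiv2,\\ S_2P\eta^{n-2},&n\equiv4,\\-HD^{-1}Hc^{n-2},&n\equiv0,\\0,&n\text{ odd}.\end{cases}$$

Start it at stage 0 with arbitrary data. The equations for $c$ give successively

$$c^5=-D^{-1}Hc^4,\qquad c^6=c^7=0,\qquad c^8=P\eta^6.$$

In stages $6,\ldots,9$ we thus have $\xi_j^n\in X$ and $\eta_j^n\in X^\perp$. The solution on $I$ in these stages is determined by $\zeta_0^6$, in a way that does not depend on $\Gamma$. If $P\eta^6=0$, then $\eta_j^6\in Y$, and by Lemma 3.2(a) this solution is a scaling solution. Therefore $\zeta_0^{10}$, modulo multiples of $s_0^{10}$, is a linear function of $c^8=P\eta^6$.

Apply Lemma 3.2(b) in stage 10. Choose the solution provided there linearly in $\zeta_0^{10}$, taking the scaling solution when $\zeta_0^{10}$ is a multiple of $s_0^{10}$. Its part $\xi^*\in(X+Z)^{m+1}$ is then a linear function of $c^8$. Choose $\Gamma$ so that $\Gamma c^8=-P\xi^*$.

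The chosen solution now satisfies the equations of stage 10. By uniqueness it is the actual one, so $\zeta_0^{11}$ is a multiple of $s_0^{11}$. Moreover, $c^{12}=0$, and scaling solutions have $P\eta^n=0$. From stage 12 on, every solution is thus a scaling solution with $c^n=0$.

The limit system is therefore almost stable, and so are all nearby systems. We fix $I'$ and the $w_i$ for which the recurrence on $I\cup I'$ is almost stable.

*Step 4: realization along an orbit.* Multiply the $t_n$ of all profiles in $I'$ by a small $\delta>0$. The moments of the family $I$ span the whole space. Hence the $t_n$ of its profiles can be multiplied by factors $1+O(\delta^2)$, one for each profile, so that the moments of the entire family sum to zero.

The restrictions $X_\delta,Y_\delta$ of $\mathcal X,\mathcal Y$ to this family are orthogonal. They have constant dimensions and converge to $X\times\{0\}$ and $Y\times\{0\}$ as $\delta\to0$. Choose orthogonal transformations $O_\delta$ that tend to the identity and carry the limit subspaces onto $X_\delta$ and $Y_\delta$. Put

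$$p=|I|+|I'|,\qquad W=O_\delta W_0,\qquad L=x_0^0+W^\perp.$$

All $y_j^n$ belong to $W$, and all $x_j^n$ belong to $L$. The profiles thus form a periodic orbit of (3.3).

The linearization along this orbit is (3.7) with $\eta_j\in W$ and $\xi_j\in W^\perp$. The rescaling factors can be absorbed into $\zeta$, so it differs from the almost stable recurrence only through the replacement of $W_0$ by $W$. It is therefore almost stable for small $\delta$. The $x_j^n$ are distinct by (P1), and $\pi^*$ supplies the negative components. □

We can now return to the algorithm itself.

**Theorem 3.1:**
*For every $\theta\in(0,1)$ and every integer $m\ge3$, there exist a problem (1.1), with $M$ an orthogonal projector, and $N=6(m+1)$ distinct positive solutions $\bar u^0,\ldots,\bar u^{N-1}$ with the following property.*

*For every $\sigma\in(0,1)$, there is a nonempty open set $U\subset\{u:\Phi(u)<0\}$ such that, for all $u^0\in U$, Algorithm 2.1 generates an infinite sequence along which $\Phi'(u^k)$ exists and is nonsingular, and:*

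*(a) $u^{Nk+r}\to\bar u^r$ as $k\to\infty$, for $r=0,\ldots,N-1$;*

*(b) $\tau_k=1$ if $k\equiv m\pmod{m+1}$, and $\tau_k=\theta$ otherwise; along the latter iterations, $\|\Phi(u^{k+1})\|/\|\Phi(u^k)\|\to1-\theta$;*

*(c) there are $c_1,c_2>0$, depending on $u^0$, such that for all $k$,*
$$\exp\bigl(-c_1\,2^{k/(m+1)}\bigr)\le\|\Phi(u^k)\|\le\exp\bigl(-c_2\,2^{k/(m+1)}\bigr).$$

*Proof*
Take $W$, $L$ and the orbit from Proposition 3.1, and let the $\bar u^r$ be the points $x_j^n$ in their natural order. Since $T^6$ is homogeneous of degree 64, the fixed point $s_0^0$ is an eigenvector of $(T^6)'(s_0^0)$ with eigenvalue 64. By almost stability, all other eigenvalues lie in the open unit disc. They are the eigenvalues of the derivative of the mapping that $T^6$ induces on rays.

Let $\mathcal R$ be the composition of the $N$ mappings (3.2) making up six stages. It is analytic near its fixed point $(x_0^0,\,y_0^0/\|y_0^0\|,\,0)$. On the invariant manifold $\varepsilon=0$, it is conjugate to the above mapping of rays. The conjugacy sends $(x,t)$ to the ray of $x/t$, and its inverse is given by the first equation in (3.3). The last component of $\mathcal R$ is $O(\varepsilon^2)$, so the one remaining eigenvalue is zero. The fixed point of $\mathcal R$ is thus attracting.

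Take a small forward invariant open neighborhood of it within its basin of attraction. Let $U$ consist of the corresponding points $x-\varepsilon t$ with $\varepsilon>0$. This set is open, and $\Phi<0$ on it because $F<0$ there. Along the resulting orbits we have $u>0>F(u)$, so $\Phi$ is differentiable, and $\alpha,\beta>0$ make its Jacobian nonsingular.

It remains to check that Step 3 selects the prescribed stepsizes when the neighborhood is small enough. At each of the first $m$ steps of a stage, the Newton point has a negative component bounded away from zero. Its residual is therefore bounded away from zero, and $\tau=1$ is rejected. For $\tau=\theta$, (3.1) and (3.2) give the residual ratio $1-\theta+O(\varepsilon)<1-\sigma\theta$, so this value is accepted. At the last step of a stage, the full step gives the ratio $O(\varepsilon)$ and is accepted. This proves (a) and (b).

By (3.2), one stage replaces $\ln(1/\varepsilon)$ by $2\ln(1/\varepsilon)+O(1)$. Together with (3.1), this gives (c). □

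The directions $v^k$ in Theorem 3.1 are bounded, and the residuals are as small as desired. After shrinking $U$, the safeguard of [15, Algorithm 3.2] is therefore never activated. Thus the theorem holds for that algorithm too, and [15, Theorem 3.1] cannot be strengthened to convergence of the iterates, even for almost all starting points of a monotone linear problem.

## 4. TWO-SIDED TEST AND QUADRATIC CONVERGENCE

In the cycles above, every shortened step stops well before the boundary of the orthant, where the residual is still decreasing at nearly the predicted rate. The test (2.4) rejects such steps. We show that this change is enough.

Write $z=(u,F(u))$ and $\hat z=(\hat u,F(\hat u))$, and regard these as lists of pairs $z_i,\hat z_i\in\mathbb R^2$. Call $u$ *exterior* if, for each $i$, either $\psi(z_i)<0$ or $z_i=0$. Every $u<0$ is exterior. Concavity will keep the iterates exterior; a similar device is used for smoothing methods in [2].

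An *ordering* labels one entry of each pair as $a_i$ and the other as $b_i$, thereby defining linear mappings $a,b:\mathbb R^{2p}\to\mathbb R^p$. At an exterior point, use an ordering with $a(z)\ge b(z)$. Let $d_i\in(0,1]$ be the ratio of the smaller to the larger of $\alpha_i,\beta_i$, and now let $D=\operatorname{diag}d$. Then (2.2) reads

$$b(\hat z)+Da(\hat z)=0. \tag{4.1}$$

For $z_i\ne0$, we have $\alpha_i\beta_i=\psi(z_i)^2/(2\|z_i\|^2)$ and $1-1/\sqrt2\le\max\{\alpha_i,\beta_i\}\le2$. Together with the formula for $\psi$, this yields

$$\frac{|\psi(z_i)|}{3\|z_i\|}\le\sqrt{d_i}\le\frac{3|\psi(z_i)|}{\|z_i\|},\qquad 0<-b_i(z)\le|\psi(z_i)|\le-4b_i(z). \tag{4.2}$$

For $z_i=0$, we have $d_i=1$.

For $\tau\in(0,1]$, put $z^\tau=(1-\tau)z+\tau\hat z$ and $\Delta_i=(1-\tau)\psi(z_i)-\psi(z_i^\tau)$. The unit vector $e=(1,1)-\psi'(z_i)$ satisfies $z_i=\|z_i\|e$, and by (2.2), $\langle e,\hat z_i\rangle=a_i(\hat z)+b_i(\hat z)$. Hence $\Delta_i=\|z_i^\tau\|-\langle e,z_i^\tau\rangle$. Computing the squared component of $z_i^\tau$ orthogonal to $e$, we find

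$$0\le\Delta_i\le2\tau\|\hat z_i\|,\qquad \Delta_i\bigl(2\|z_i^\tau\|-\Delta_i\bigr)=2\tau^2d_i\,a_i(\hat z)^2. \tag{4.3}$$

These relations have three consequences. First, $u+\tau v$ is exterior. Indeed, $\psi(z_i^\tau)\le0$, and equality forces $\hat z_i=0$ and $(1-\tau)z_i=0$.

Second, $\Delta_i=O(\tau^2)$ if $z_i\ne0$, while $\Phi_i(u)=0$ and $\Delta_i=O(\tau)$ otherwise. Thus $\|\Phi(u+\tau v)\|=(1-\tau)\|\Phi(u)\|+o(\tau)$ when $\Phi(u)\ne0$. Backtracking therefore terminates. By continuity, a stepsize for Algorithm 2.2 also exists, and bisection finds one in finitely many trials.

Third, the ratios at the new point satisfy

$$d_i^\tau\ge d_i^2/576. \tag{4.4}$$

To see this, let $z_i^\tau\ne0$. If $(1-\tau)\|z_i\|\ge\|z_i^\tau\|/2$, then $|\psi(z_i^\tau)|\ge\sqrt{d_i}\,\|z_i^\tau\|/6$ by (4.2). Otherwise $\tau\|\hat z_i\|\ge\|z_i^\tau\|/2$, and $|\psi(z_i^\tau)|\ge\Delta_i\ge d_i\|z_i^\tau\|/8$ by (4.3). In both cases (4.2) gives (4.4).

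The next lemma is an analogue, for sufficient matrices, of the boundedness of scaled projections [19]. Let $\mathcal G=\{(y,My):y\in\mathbb R^p\}$.

**Lemma 4.1:**
*If $M$ is sufficient, there is $C$ such that, for all orderings, all diagonal $D$ with entries in $(0,1]$, and all $h\in\mathcal G$,*

$$\|b(h)\|\le C\|b(h)+Da(h)\|,\qquad \|h\|\le C\|D^{-1}b(h)+a(h)\|. \tag{4.5}$$

*In particular, (2.1) is uniquely solvable at exterior points.*

*Proof*
Suppose that the first estimate fails. Then, for some fixed ordering, there are sequences with $b(h^k)\to\bar b\neq0$ and $D_ka(h^k)\to-\bar b$. For large $k$, the point $h^k$ lies in the polyhedron

$$\{h\in\mathcal G:\ \bar b_ia_i(h)\le-\bar b_i^2/2\ \text{ for all } i\}.$$

The image of this polyhedron under $b$ is closed, so it contains $\bar b$. This contradicts column sufficiency.

The first estimate also holds on the graph $\mathcal G^*$ of $M^\top$, and it makes $b+Da$ a bijection from each graph onto $\mathbb R^p$. The identity $\langle y^*,My\rangle=\langle M^\top y^*,y\rangle$ can be written as

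$$\langle\Sigma a(h^*),b(h)\rangle=\langle\Sigma b(h^*),a(h)\rangle,\qquad h\in\mathcal G,\quad h^*\in\mathcal G^*,$$

where $\Sigma$ is a diagonal matrix of signs. Choose $h^*$ with $b(h^*)+Da(h^*)=\Sigma a(h)$. Then

$$\|a(h)\|^2=\langle\Sigma Da(h^*),\,D^{-1}b(h)+a(h)\rangle\le(1+C)\|a(h)\|\,\|D^{-1}b(h)+a(h)\|.$$

Since $\|b(h)\|\le\|D^{-1}b(h)\|$, the second estimate follows. □

**Theorem 4.1:**
*Let $M$ be sufficient, let (1.1) be feasible, and let $u^0$ be exterior. Then each of Algorithms 2.1 and 2.2 is well defined. It either terminates at a solution, or generates a bounded sequence with $\Phi(u^k)\to0$.*

*For an infinite sequence generated by Algorithm 2.2, $\tau_k=1$ for all large $k$. Moreover, there are a solution $\bar u$ and $\lambda\in(0,1)$ such that*

$$\|u^k-\bar u\|=O\bigl(\lambda^{2^k}\bigr),\qquad \|\Phi(u^{k+1})\|\le\|\Phi(u^k)\|^{2-o(1)}.$$

*Proof*
The algorithms are well defined by the preceding discussion. Assume that the sequence is infinite. Below, $C$ and $c$ denote positive constants independent of $k$.

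*Boundedness.* Let $\tilde z\ge0$ correspond to a feasible point, and put $h=z^k-\tilde z$. By (4.2), $b(h)$ is bounded and $a(h)$ is bounded below. If $a_i(h)\ge\max\{1,|b_i(h)|\}$, then $z_i^k\ne0$, so $b_i(h)<0$. Apply the second estimate in (4.5), with diagonal entries $-b_i(h)/a_i(h)$ for such $i$ and $1$ for the others. Its right-hand side is bounded, and hence so is $\{z^k\}$.

*Convergence of the residual.* Suppose that $\Phi(u^k)\not\to0$. Then $\sum\tau_k<\infty$ by (2.3). Since $|\psi(z_i^{k+1})|\ge(1-\tau_k)|\psi(z_i^k)|$, each index $i$ has, for all large $k$, either $z_i^k=\hat z_i^k=0$ or $|\psi(z_i^k)|\ge c$. By (4.2), the $d_i^k$ are bounded away from zero, so $\{\hat z^k\}$ is bounded. By (4.3), $\Delta=O(\tau^2)$ uniformly in $k$. Both stepsize rules then keep $\tau_k$ bounded away from zero, a contradiction.

*Estimates near the solution set.* For each ordering and each index set $J$, consider the linear system

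$$\bar z\in(0,q)+\mathcal G,\qquad b(\bar z)=0,\qquad a_i(\bar z)=0\quad(i\in J).$$

There are finitely many such systems, and the inconsistent ones have residuals bounded away from zero. Hence there is $r>0$ such that, for large $k$, the system with the current ordering and with $J_k=\{i:\|z_i^k\|<r\}$ has a solution $\bar z^k$. We take it from a fixed finite set.

Put $\gamma_k=\max_{i\notin J_k}d_i^k$, with the empty maximum equal to zero. Applying (4.5) to $\hat z^k-\bar z^k$, and using (4.1) and (4.2), we get

$$\|b(\hat z^k)\|\le C\gamma_k,\qquad d_i^k\|\hat z_i^k\|\le C\gamma_k,\qquad \|\hat z^k\|\le C,\qquad \gamma_k\le C\|\Phi(u^k)\|^2. \tag{4.6}$$

Here $\gamma_k>0$, since otherwise $\hat z^k=0$ and the algorithm would terminate.

If $i\notin J_{k+1}$, then $\|z_i^k\|\ge r$ or $\|\hat z_i^k\|\ge r$. In either case $d_i^k\le C\gamma_k$. By (4.2) and (4.6), one entry of $z_i^{k+1}$ is then $O((1-\tau_k)\sqrt{\gamma_k}+\gamma_k)$. For large $k$ it is the smaller entry, since the smaller entries tend to zero while $\|z_i^{k+1}\|\ge r$. Thus, with some $C_0\ge1$,

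$$\gamma_{k+1}\le C_0\gamma_k\quad\text{always},\qquad \gamma_{k+1}\le C_0\gamma_k^2\quad\text{if }\tau_k=1. \tag{4.7}$$

Define

$$\nu_i^k=\frac{\ln(576/d_i^k)}{\ln(1/(C_0\gamma_k))}.$$

By (4.4), the numerator at most doubles at each step. By (4.7), for large $k$, the quantity $\nu_i^k$ does not increase at a full step, and it increases at most fourfold at a shortened step.

*Full steps.* From now on, consider Algorithm 2.2. If $\tau_k<1$, then (2.4) gives $\|\Delta\|\ge(1-\sigma')\tau_k\|\Phi(u^k)\|$. Select $j$ with $\Delta_j\ge c\tau_k\sqrt{\gamma_k}$.

By (4.3), $\|\hat z_j^k\|\ge c\sqrt{\gamma_k}$. By (4.6), $d_j^k\le C\sqrt{\gamma_k}$, so $\nu_j^k\ge1/3$ for large $k$. On the other hand, (4.3) and (4.6) give

$$\Delta_j\bigl(2\|z_j^{k+1}\|-\Delta_j\bigr)\le C\tau_k^2\gamma_k\le C\Delta_j^2.$$

Hence $\|z_j^{k+1}\|\le C\Delta_j\le C|\psi(z_j^{k+1})|$. It follows that $d_j^{k+1}\ge c$, so $\nu_j^{k+1}=o(1)$.

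Among any $p+1$ successive shortened steps, two select the same index $j$. Between these two, $\nu_j^k$ would have to grow from $o(1)$ to $1/3$, but it grows at most by the factor $4^p$. So only finitely many steps are shortened. By (4.7), $\gamma_k\to0$ R-quadratically.

*Rate.* Let $J^*$ be the set of indices $i$ for which $a_i(\hat z^k)\le0$ infinitely often. After such a full step, $z_i^{k+1}$ is a nonnegative multiple of $(-1,d_i^k)$, up to order, so $d_i^{k+1}\ge c$ by (4.2). As $\nu_i^k$ is eventually nonincreasing, it tends to zero. By (4.6),

$$\|z_i^{k+1}\|\le\gamma_k^{1-o(1)},\qquad i\in J^*. \tag{4.8}$$

For $i\notin J^*$ and large $k$, we have $|\psi(z_i^{k+1})|\le4|b_i(\hat z^k)|\le C\gamma_k$. Together with (4.6) and (4.8), this proves the asserted estimate for the residual.

For $i\notin J^*$, the ordering is eventually constant, and $z_i^{k+1}$ is a positive multiple of $(1,-d_i^k)$. Writing $d=d_i^k$, we have

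$$d_i^{k+1}=\frac{d^2}{(\sqrt{1+d^2}+1)(\sqrt{1+d^2}+d)}\le\frac{d^2}2,\qquad \ln\frac{d_i^{k+1}}2=2\ln\frac d2+O(d).$$

Summing the latter relation with weights $2^{-k}$ gives $d_i^k=2\lambda_i^{2^k}(1+O(d_i^k))$ for some $\lambda_i\in(0,1)$.

Fix an ordering that agrees with the eventual one outside $J^*$. Let $\check D_k$ have diagonal entries $2\lambda_i^{2^k}$ for $i\notin J^*$, and $1$ for $i\in J^*$. For large $k$, let $\check z^k\in(0,q)+\mathcal G$ solve $b(\check z^k)+\check D_ka(\check z^k)=0$. The second estimate in (4.5) gives

$$\|z^{k+1}-\check z^k\|\le C\Bigl(\sum_{i\notin J^*}d_i^k+\sum_{i\in J^*}\|z_i^{k+1}\|\Bigr),$$

and the right-hand side tends to zero R-quadratically.

By Cramer's rule, each component of $\check z^k$ is a ratio of two finite sums of the form $\sum_jc_j\omega_j^{2^k}$, with fixed coefficients and distinct $\omega_j>0$. Comparing the dominant terms shows that such a ratio, if bounded, converges R-quadratically. Hence $\{z^k\}$ converges R-quadratically, and its limit solves (1.1). □

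## 5. CONCLUDING REMARKS

Near nonisolated solutions, the asymptotic behavior of the Fischer–Burmeister Newton method depends on the linesearch. With backtracking, there are monotone linear problems on which the iterates cycle from an open set of exterior starting points, and no R-order greater than one holds for the residuals uniformly over the class. With the two-sided test, the same directions converge R-quadratically from every exterior starting point of every feasible sufficient linear problem. The extrapolation studied in [15] leaves the main sequence unchanged, so it does not remove the cycles.

The construction in Section 3 gives no explicit small matrix, and the least dimension in which an attracting cycle occurs is not determined here. In each of our examples the residual still decreases R-superlinearly. Whether backtracking can be merely linearly convergent on a monotone linear problem is left open.
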